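\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}_1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}

\title[A short proof for two-sided Poisson control]{A short proof for two-sided Poisson control of linear diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Saarinen's solution to the discounted two-sided control problem in which a linear diffusion may be moved only at Poisson times. We assume natural boundaries, a non-negative payoff, and integrable, single-peaked net convenience yields that are bounded above and tend to $-\infty$. The equations for the two thresholds then have at most one solution, and a solution determines an optimal policy and the value function. The proof consists of a contraction and a maximum principle on a half-line. We also characterise when a solution exists. The ordering condition used for this purpose in the original preprint is shown by examples to be neither necessary nor sufficient.

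\smallskip
\noindent \textup{2020} \textit{Mathematics Subject Classification}: \textup{93E20, 60J60}
\end{abstract}

\maketitle

\section{Introduction}

In a two-sided singular control problem, a decision maker collects a running payoff from a diffusion. She may push the diffusion up at a proportional cost, or down for a proportional reward. Partially reversible investment is a standard application \cite{GuoPham2005}. For general linear diffusions, Matom\"aki \cite{Matomaki2012} gave conditions under which reflection at two thresholds is optimal.

Under a Poisson constraint the decision maker can act only when an independent Poisson process jumps. Wang \cite{Wang2001} introduced this constraint for the control of Brownian motion, and Lempa \cite{Lempa2014} treated one-sided control of linear diffusions. The two-sided problem is the subject of Saarinen \cite{Saarinen}. There a pair of equations determines two thresholds $a<b$, and it is optimal to move the state to the nearest point of $[a,b]$ at every signal. The proof finds the monotonicity and the limits of four auxiliary functions, and composes two of them with the inverses of the other two into a fixed point map, as in \cite{AlvarezLempa2008}. It then takes a concavity lemma from \cite{Matomaki2012} and ends with a localised It\^o formula. The ergodic analogue was recently solved in \cite{Ferrari2026}, again starting from equations for the thresholds, with an auxiliary Dynkin game in the verification. We know of no other proof for the discounted problem.

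We start from the Bellman equation instead, and solve it by the contraction principle. This step is well known for problems with random intervention times; see \cite{MenaldiRobin2017} for impulse control and \cite{DupuisWang2002, Lange2020, LangeRalph2026} for fixed point equations in optimal stopping. Hobson \cite{Hobson2021} studies which shapes the value of a Poisson stopping problem inherits from the data. What we add is Lemma \ref{L:cross}. It shows in a few lines that the marginal value can cross the unit price and the unit cost only downwards. This one lemma produces the thresholds and proves that they are unique. We need neither concavity nor an auxiliary game, and the verification takes place in discrete time.

The result is Theorem \ref{T:main}. It contains the uniqueness and verification results of \cite[Propositions 1 and 3]{Saarinen} under weaker hypotheses. We keep the natural boundaries, the integrability and the single-peaked net convenience yields (Assumption \ref{A:main}), but the payoff need not be monotone and the slope of the drift is unrestricted. The existence result \cite[Proposition 2]{Saarinen} cannot be reproved as stated, because Section \ref{S:gbm} gives a counterexample to it. In its place we prove a necessary and sufficient condition for existence, and sufficient conditions on the data. None of these involves the ordering condition imposed there. All references to \cite{Saarinen} are to the 2022 arXiv text, which we have not compared with the journal version. We do not treat the limit of infinite signal rate.

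Section 2 states the problem, and Section 3 contains the assumptions and the tools. The theorem is proved in Section 4. Section 5 gives a condition at the origin that ensures existence, and Section 6 contains two examples.

\section{Underlying dynamics and problem setting}

Let $W$ be a Wiener process on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ with the usual conditions. The uncontrolled state is the pathwise unique strong solution of
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
on $\R_+=(0,\infty)$. The coefficients are continuous, $\sigma>0$, and both boundaries are natural. The generator, the scale density and the speed density are
\[
\A=\tfrac12\sigma^2\frac{d^2}{dx^2}+\mu\frac{d}{dx},\qquad
S'(x)=\exp\Big(-\int^x\frac{2\mu}{\sigma^2}\Big),\qquad m'=\frac{2}{\sigma^2S'}.
\]
We write $[f,g]=(f'g-fg')/S'$, so that $[f,g]'=(g\A f-f\A g)m'$.

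We use the following classical facts \cite[Chapter II]{BorodinSalminen}. For $\rho>0$ the equation $\A f=\rho f$ has positive solutions $\psi_\rho$ and $\varphi_\rho$ with $\psi_\rho'>0>\varphi_\rho'$ and $\psi_\rho(0+)=\varphi_\rho(\infty)=0$. They are $\rho$-excessive, and $\omega_\rho=[\psi_\rho,\varphi_\rho]$ is a positive constant. Let $R_\rho k(x)=\E_x\int_0^\infty e^{-\rho t}k(X_t)\,dt$, and let $\LL^\rho$ be the set of continuous $k$ for which $R_\rho|k|$ is finite. For $k\in\LL^\rho$,
\begin{equation}\label{E:green}
\omega_\rho R_\rho k(x)=\varphi_\rho(x)\int_0^x k\psi_\rho m'+\psi_\rho(x)\int_x^\infty k\varphi_\rho m'.
\end{equation}
Differentiation shows that $R_\rho k\in C^2$, that $(\rho-\A)R_\rho k=k$, and that
\begin{equation}\label{E:wronski}
[\psi_\rho,R_\rho k](x)=\int_0^x k\psi_\rho m',\qquad [R_\rho k,\varphi_\rho](x)=\int_x^\infty k\varphi_\rho m'.
\end{equation}
In particular, the constant function $k=\rho$ gives
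\begin{equation}\label{E:one}
\frac{\psi_\rho'(x)}{S'(x)}=\rho\int_0^x\psi_\rho m',\qquad -\frac{\varphi_\rho'(x)}{S'(x)}=\rho\int_x^\infty\varphi_\rho m'.
\end{equation}

\begin{assumption}\label{A:poisson}
The signal $N$ is a Poisson process of rate $\lambda>0$, independent of $W$. The increments of $(W,N)$ after time $t$ are independent of $\mathcal F_t$.
\end{assumption}

Let $T_1<T_2<\cdots$ be the jump times of $N$, and let $T_0=0$. We fix a discount rate $r>0$ and write
\[
q=r+\lambda.
\]
A policy $\zeta$ consists of two processes $\zeta^n_t=\int_{(0,t]}\eta^n_s\,dN_s$, $n\in\{d,u\}$, where $\eta^n\ge0$ is predictable. The controlled state and the payoff are given by
\begin{gather*}
dX^\zeta_t=\mu(X^\zeta_t)\,dt+\sigma(X^\zeta_t)\,dW_t-d\zeta^d_t+d\zeta^u_t,\qquad X_0^\zeta=x,\\
J(x,\zeta)=\E_x\int_0^\infty e^{-rt}\big(\pi(X^\zeta_t)\,dt+\gamma_d\,d\zeta^d_t-\gamma_u\,d\zeta^u_t\big).
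\end{gather*}
A policy is admissible if $X^\zeta$ stays in $\R_+$ and $\E_x\int_0^\infty e^{-rt}d\zeta^u_t<\infty$. The last condition only rules out the payoffs $-\infty$ and $\infty-\infty$. The value function is $V(x)=\sup_\zeta J(x,\zeta)$, the supremum being over admissible policies.

\section{Auxiliary results}

For $n\in\{d,u\}$, the net convenience yield is
\[
\theta_n(x)=\pi(x)+\gamma_n(\mu(x)-rx).
\]
Assumption \ref{A:poisson} and the following assumption are in force from now on.

\begin{assumption}\label{A:main}
\leavevmode
\begin{enumerate}[(i)]
\item $0\le\gamma_d<\gamma_u$, and $\pi$ is continuous and non-negative.
\item The functions $\theta_d$, $\theta_u$ and $\id\colon x\mapsto x$ belong to $\LL^r$.
\item For each $n$ there is $x_n^*\ge0$ such that $\theta_n$ is strictly increasing on $(0,x_n^*)$ and strictly decreasing on $(x_n^*,\infty)$.
\item The function $\theta_d$ is bounded above, and $\theta_d(\infty)=-\infty$.
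\end{enumerate}
\end{assumption}

By (ii) and linearity, $\pi$ and $\mu$ belong to $\LL^r$. The functions $\psi_r$, $\varphi_r$ and $R_r\pi$ are $r$-excessive, so they belong to $\LL^q$.

\begin{remark}\label{R:compare}
The hypotheses of \cite{Saarinen} are $\gamma_d<\gamma_u$, item (ii), a differentiable form of (iii), and the following: $\pi$ is positive, continuous and non-decreasing, $\mu'<r$, $\theta_n(0+)>0$ and $\theta_n(\infty)=-\infty$. They imply ours. First, $\gamma_d>0$, since otherwise $\theta_d$ would be non-decreasing. Second, $\mu'<r$ forces $\mu(x)<rx$. Otherwise $\mu\ge\alpha$ near $0$ for some $\alpha>0$, and $(1/S')'=\mu m'$ gives $S'(x)\int_0^xm'\le1/\alpha$ there. But this function is not integrable at a natural boundary. Hence $\theta_d\le\pi$, and (iv) follows.
\end{remark}

The first two lemmas are versions of standard facts, which we prove for completeness. The second is a form of Hopf's maximum principle \cite{ProtterWeinberger}.

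\begin{lemma}\label{L:inverse}
Let $\rho>0$. Then $\int_0^1\psi_\rho\varphi_\rho m'=\int_1^\infty\psi_\rho\varphi_\rho m'=\infty$. If $f\in C^2$ and both $f$ and $k=(\rho-\A)f$ belong to $\LL^\rho$, then $f=R_\rho k$.
\end{lemma}

\begin{proof}
We drop the index $\rho$. Applied to the constant $1$, formula \eqref{E:green} reads
\[
\omega/\rho=\int_0^\infty\psi(x\wedge y)\varphi(x\vee y)m'(y)\,dy.
\]
The integrand tends to zero as $x\to\infty$, and for $x\ge1$ it is at most $\psi(y)\varphi(1\vee y)m'(y)$. By dominated convergence this bound is not integrable on $\R_+$. It is integrable on $(0,1)$, so $\int_1^\infty\psi\varphi m'=\infty$.

Since $[f,\varphi]'=-k\varphi m'$, we have $[f,\varphi](x)=\alpha+\int_x^\infty k\varphi m'$ for a constant $\alpha$. Also $(f/\varphi)'/(\psi/\varphi)'=[f,\varphi]/\omega$, so l'H\^opital's rule gives $f/\psi\to\alpha/\omega$ at infinity. As $\int_1^\infty|f|\varphi m'<\infty$, this forces $\alpha=0$. The same arguments at the origin give $\int_0^1\psi\varphi m'=\infty$ and $[\psi,f](x)=\int_0^xk\psi m'$. Thus $\omega f=\varphi[\psi,f]+\psi[f,\varphi]=\omega Rk$.
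\end{proof}

\begin{lemma}\label{L:max}
Let $f=R_\rho k$ with $k\in\LL^\rho$, and let $z\in\R_+$. Suppose that either $I=[z,\infty)$ and $f'(z)\ge0$, or $I=(0,z]$ and $f'(z)\le0$. If $k<\alpha$ on $I\setminus\{z\}$ for a constant $\alpha$, then $\rho f<\alpha$ on $I$.
\end{lemma}

\begin{proof}
Subtracting $\alpha$ from $k$, we may take $\alpha=0$. In the first case \eqref{E:wronski} gives $f'\varphi_\rho-f\varphi_\rho'<0$ on $I$. Hence $f(z)<0$ and $f/\varphi_\rho$ decreases on $I$. In the second case it gives $\psi_\rho'f-\psi_\rho f'<0$ on $I$. Hence $f(z)<0$ and $f/\psi_\rho$ increases on $I$.
\end{proof}

We turn to the Bellman equation. Moving the state by $s\in\R$ costs $c(s)=\max(\gamma_ds,\gamma_us)$. Let $\G$ be the set of continuous functions $G$ such that $G-\gamma_d\,\id$ is bounded. It is complete in the supremum distance. Waiting for the next signal and acting at a signal are described by the operators
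\[
PG=R_q(\pi+\lambda G),\qquad MF(x)=\sup_{y\in\R_+}\{F(y)-c(y-x)\}.
\]
For functions denoted by $F$, $G$ or $U$, we write $F_n=F-\gamma_n\,\id$, and likewise $G_n$ and $U_n$. Lemma \ref{L:inverse} gives $\id=R_q(q\,\id-\mu)$. Therefore, if $G\in\G$ and $F=PG$, then
\begin{equation}\label{E:shift}
F_n=R_q(\theta_n+\lambda G_n),\qquad n\in\{d,u\}.
\end{equation}
Such an $F$ is of class $C^2$. It is bounded below because $\pi$ and $G$ are, and $F_u\le F_d$ are bounded above by \eqref{E:shift}. In particular $F\in\LL^r$.

\begin{lemma}\label{L:bellman}
The operator $MP$ maps $\G$ into itself, and exactly one function $F^*\in P\G$ satisfies $F^*=PMF^*$.
\end{lemma}

\begin{proof}
For $F\in P\G$ we have $F(1)-\gamma_u\le MF-\gamma_d\,\id\le\sup F_d$, and $MF$ is Lipschitz because $c$ is. So $MF\in\G$. In the supremum distance $P$ contracts by the factor $\lambda/q<1$, and $M$ does not expand. Hence $MP$ has a unique fixed point $G^*\in\G$, and $F^*=PG^*$ solves the equation. For any solution $F\in P\G$, the function $MF$ is fixed by $MP$, so $F=PG^*$.
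\end{proof}

The next lemma is the main step.

\begin{lemma}\label{L:cross}
Let $G\in\G$, $F=PG$, $n\in\{d,u\}$ and $F'(z)=\gamma_n$. Suppose that
\begin{equation}\label{E:gain}
\sup_IG_n-G_n(z)\le\sup_IF_n-F_n(z)\qquad\text{for $I=(0,z]$ and for $I=[z,\infty)$.}
\end{equation}
Then $F''(z)<0$.
\end{lemma}

\begin{proof}
Suppose that $F''(z)\ge0$. Then $\A F_n(z)\ge0$, so by \eqref{E:shift} the function $k=\theta_n+\lambda G_n$ satisfies $k(z)\le qF_n(z)$. Since $\theta_n$ is single-peaked, one of the two half-lines $I$ has $\theta_n<\theta_n(z)$ on $I\setminus\{z\}$. Put $\delta=\sup_IF_n-F_n(z)<\infty$. By \eqref{E:gain} we have $k<qF_n(z)+\lambda\delta$ on $I\setminus\{z\}$, and Lemma \ref{L:max} yields
\[
q\big(F_n(x)-F_n(z)\big)<\lambda\delta,\qquad x\in I.
\]
Taking $x=z$ gives $\delta>0$, while taking the supremum gives $q\delta\le\lambda\delta$. This contradicts $q>\lambda$.
\end{proof}

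We combine the lemma with an elementary fact. If a $C^1$ function on an interval has negative derivative at each of its zeros, then it has at most one zero, and it is positive before that zero and negative after it.

\section{The solution}

\subsection{The free boundary problem}

Let $0<a<b<\infty$, and let $\bar x$ be the point of $[a,b]$ nearest to $x$. The \emph{band policy} moves the state from $x$ to $\bar x$ at every signal. It replaces $M$ by the operator
\[
M_{ab}F(x)=F(\bar x)-c(\bar x-x).
\]
For continuous $F$ we have $M_{ab}F\in\G$. The free boundary problem, in resolvent form, is to find $a$, $b$ and $F\in C^2$ with
\begin{equation}\label{E:fbp}
F=PM_{ab}F,\qquad F'(a)=\gamma_u,\qquad F'(b)=\gamma_d.
\end{equation}

The rest of this subsection only translates \eqref{E:fbp} into the explicit formulas of \cite{Saarinen}. As there, put $g_n=\gamma_n\,\id-R_r\pi$, $\pi_{\gamma_n}=\pi+\lambda\gamma_n\,\id$ and
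\begin{align*}
K_f(x)&=q\int_0^x(f-f(x))\psi_qm', & H(f,g;x)&=\frac{f'(x)K_g(x)-g'(x)K_f(x)}{\psi_q'(x)},\\
L_f(x)&=q\int_x^\infty(f-f(x))\varphi_qm', & Q(f,g;x)&=\frac{f'(x)L_g(x)-g'(x)L_f(x)}{\varphi_q'(x)}.
\end{align*}
By \eqref{E:one}, $K_f$ and $L_f$ are the functionals $K_f^{r+\lambda}$ and $L_f^{r+\lambda}$ of that paper. Its pair of equations is
\begin{equation}\label{E:pair}
\begin{cases}
H(\psi_r,g_u;a)=Q(g_d,\psi_r;b),\\
H(\varphi_r,g_u;a)=Q(g_d,\varphi_r;b),
\end{cases}
\qquad 0<a<b<\infty.
\end{equation}

\begin{lemma}\label{L:pair}
A pair $(a,b)$ solves \eqref{E:pair} if and only if \eqref{E:fbp} holds for some $F$. In that case
\begin{equation}\label{E:value}
F(x)=\begin{cases}
C\varphi_q(x)+R_q\pi_{\gamma_d}(x)+A_d, & x\ge b,\\
B_1\varphi_r(x)+B_2\psi_r(x)+R_r\pi(x), & a\le x\le b,\\
D\psi_q(x)+R_q\pi_{\gamma_u}(x)+A_u, & x\le a,
\end{cases}
\end{equation}
where
\begin{align*}
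B_1&=\frac{g_d'(b)\psi_r'(a)-g_u'(a)\psi_r'(b)}{\varphi_r'(b)\psi_r'(a)-\varphi_r'(a)\psi_r'(b)},&
B_2&=\frac{g_u'(a)\varphi_r'(b)-g_d'(b)\varphi_r'(a)}{\varphi_r'(b)\psi_r'(a)-\varphi_r'(a)\psi_r'(b)},\\
C&=\frac{\gamma_d-(R_q\pi_{\gamma_d})'(b)}{\varphi_q'(b)},&
A_d&=\frac\lambda r\big(C\varphi_q(b)+R_q\pi_{\gamma_d}(b)-\gamma_db\big),\\
D&=\frac{\gamma_u-(R_q\pi_{\gamma_u})'(a)}{\psi_q'(a)},&
A_u&=\frac\lambda r\big(D\psi_q(a)+R_q\pi_{\gamma_u}(a)-\gamma_ua\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the span of $\psi_r$ and $\varphi_r$. For $h\in\mathcal H$, Lemma \ref{L:inverse} gives $h=\lambda R_qh$. So by \eqref{E:wronski} and \eqref{E:one},
\[
\lambda S'K_h=r\psi_q'h-q\psi_qh',\qquad \lambda S'L_h=q\varphi_qh'-r\varphi_q'h.
\]
It follows that
\[
H(f,h;a)=\frac r\lambda[f,h]=Q(h,f;b),\qquad f,h\in\mathcal H,
\]
where $[f,h]$ is a constant. As $[\psi_r,\varphi_r]\ne0$, the linear maps $h\mapsto(h'(a),K_h(a))$ and $h\mapsto(h'(b),L_h(b))$ on $\mathcal H$ have non-zero determinants. Let $h_1\in\mathcal H$ be the preimage of $(g_u'(a),K_{g_u}(a))$ under the first, and $h_2\in\mathcal H$ that of $(g_d'(b),L_{g_d}(b))$ under the second. Then \eqref{E:pair} says that $[f,h_1]=[f,h_2]$ for $f=\psi_r,\varphi_r$, that is, $h_1=h_2$. For $U=R_r\pi+h$ we have $U_n=h-g_n$. Hence \eqref{E:pair} holds if and only if some $U\in R_r\pi+\mathcal H$ satisfies
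\begin{equation}\label{E:four}
U'(a)=\gamma_u,\qquad U'(b)=\gamma_d,\qquad K_{U_u}(a)=L_{U_d}(b)=0.
\end{equation}

Every $U\in R_r\pi+\mathcal H$ equals $R_q(\pi+\lambda U)$ by Lemma \ref{L:inverse}. The function $U-M_{ab}U$ equals $U_u-U_u(a)$ on $(0,a)$, zero on $[a,b]$, and $U_d-U_d(b)$ on $(b,\infty)$. So \eqref{E:green} gives
\begin{equation}\label{E:defect}
U-PM_{ab}U=\lambda R_q(U-M_{ab}U)=\frac{\lambda}{q\omega_q}\big(K_{U_u}(a)\varphi_q+L_{U_d}(b)\psi_q\big)\quad\text{on }[a,b].
\end{equation}
If \eqref{E:four} holds, then $F=PM_{ab}U$ agrees with $U$ on $[a,b]$, and therefore solves \eqref{E:fbp}. Conversely, a solution of \eqref{E:fbp} satisfies $(r-\A)F=\pi$ on $[a,b]$. It agrees there with some $U\in R_r\pi+\mathcal H$, for which \eqref{E:defect} vanishes. This gives \eqref{E:four}.

We have also obtained the middle line of \eqref{E:value}. The two derivative conditions determine $B_1$ and $B_2$, and the denominator is non-zero because $\psi_r'/\varphi_r'$ is strictly monotone by \eqref{E:one}. On $[b,\infty)$ we have $\pi+\lambda M_{ab}F=\pi_{\gamma_d}+\lambda F_d(b)$. Thus \eqref{E:green} gives the first line, with some constant $C$ and $A_d=\lambda F_d(b)/q$. The condition $F'(b)=\gamma_d$ determines $C$, and evaluation at $b$ gives the stated form of $A_d$. The last line follows in the same way.
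\end{proof}

\subsection{Uniqueness and existence}

Both proofs below lead to the inequalities
\begin{equation}\label{E:shape}
F'>\gamma_u\ \text{ on }(0,a),\qquad \gamma_d<F'<\gamma_u\ \text{ on }(a,b),\qquad F'<\gamma_d\ \text{ on }(b,\infty).
\end{equation}
They imply $MF=M_{ab}F$. Indeed, $y\mapsto F(y)-c(y-x)$ has derivative $F'(y)-\gamma_d$ for $y<x$ and $F'(y)-\gamma_u$ for $y>x$, so it is largest at $y=\bar x$. To check \eqref{E:gain} we use the identity
\begin{equation}\label{E:cn}
F(y)-c(y-x)-\gamma_nx=F_n(y)-c_n(y-x),
\end{equation}
where $c_d(s)=(\gamma_u-\gamma_d)s^+$ and $c_u(s)=(\gamma_u-\gamma_d)s^-$ are non-negative.

\begin{proposition}\label{P:unique}
If $(a,b,F)$ solves \eqref{E:fbp}, then \eqref{E:shape} holds and $F=F^*$. Consequently \eqref{E:pair} has at most one solution.
\end{proposition}

\begin{proof}
Let $G=M_{ab}F$. By \eqref{E:cn}, $G_n(x)\le F_n(\bar x)$, with equality on $[a,b]$. If $z\in[a,b]$, the map $x\mapsto\bar x$ sends each half-line with endpoint $z$ into itself, so \eqref{E:gain} holds. By Lemma \ref{L:cross}, the only zero of $F_u'$ in $[a,b]$ is $a$, and the only zero of $F_d'$ there is $b$. This proves the middle part of \eqref{E:shape}.

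It follows that $G_d$ attains its global maximum at every $z\ge b$, and $G_u$ at every $z\le a$. In these cases the left side of \eqref{E:gain} is zero. So Lemma \ref{L:cross} applies to the zeros of $F_d'$ in $[b,\infty)$ and to those of $F_u'$ in $(0,a]$, which proves the rest of \eqref{E:shape}. Hence $F=PMF$, and $F=F^*$ by Lemma \ref{L:bellman}. Finally, $F^*$ determines $a$ and $b$ through \eqref{E:shape}, so Lemma \ref{L:pair} gives the last claim.
\end{proof}

\begin{proposition}\label{P:exist}
Let $F=F^*$. The pair \eqref{E:pair} has a solution if and only if $F'(x)\ge\gamma_u$ for some $x$. If it has none, then $(R_r\pi)'<\gamma_u$ everywhere, and there is $b\in[0,\infty)$ such that
\begin{equation}\label{E:onesided}
MF(x)=\gamma_dx+F_d(x\wedge b),\qquad\text{where }F_d(0):=F_d(0+)\text{ if }b=0.
\end{equation}
\end{proposition}

\begin{proof}
We first check that $G=MF$ satisfies \eqref{E:gain} at every $z$. By \eqref{E:cn},
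\[
G_n(x)=\sup_y\{F_n(y)-c_n(y-x)\}\ge F_n(x).
\]
Let $x\in I$ and $\delta=\sup_IF_n-F_n(z)$. For $y\in I$ the expression in braces is at most $F_n(z)+\delta\le G_n(z)+\delta$. For $y\notin I$ the point $z$ lies between $x$ and $y$. Then $c_n(y-x)\ge c_n(y-z)$, and the expression is at most $G_n(z)$. So Lemma \ref{L:cross} shows that $F'$ meets each level $\gamma_n$ at most once, crossing it downwards.

Next, $F'<\gamma_d$ somewhere. To see this, use $\theta_d(\infty)=-\infty$ to choose $z>1$ with $\theta_d+\lambda G_d<qF_d(1)$ on $[z,\infty)$. If $F_d$ were non-decreasing, then \eqref{E:shift} and Lemma \ref{L:max} would give $F_d(z)<F_d(1)$, which is absurd.

Suppose that $F'\ge\gamma_u$ somewhere. Then $F'(a)=\gamma_u$ and $F'(b)=\gamma_d$ for some $a$ and $b$. Both crossings are unique and downward, so $a<b$ and \eqref{E:shape} holds. Thus $F=PMF=PM_{ab}F$, and $(a,b)$ solves \eqref{E:pair} by Lemma \ref{L:pair}. The converse follows from Lemma \ref{L:pair} and Proposition \ref{P:unique}.

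Suppose instead that $F'<\gamma_u$ everywhere. Then $MF(x)=\gamma_dx+\sup_{y\le x}F_d(y)$. For some $b\ge0$, the function $F_d$ increases on $(0,b)$ and decreases on $(b,\infty)$. This gives \eqref{E:onesided}, and shows that $k=MF-F$ is non-decreasing. So is $R_rk$, because by \eqref{E:green} and \eqref{E:one}
\[
\omega_r(R_rk)'(x)=\varphi_r'(x)\int_0^x(k-k(x))\psi_rm'+\psi_r'(x)\int_x^\infty(k-k(x))\varphi_rm'\ge0.
\]
Since $(r-\A)F=\pi+\lambda k$, Lemma \ref{L:inverse} gives $F=R_r\pi+\lambda R_rk$. Hence $(R_r\pi)'\le F'<\gamma_u$.
\end{proof}

\subsection{Verification}

It remains to identify $F^*$ with the value function.

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:poisson} and \ref{A:main} hold. Then $V=F^*\in C^2$, and the following statements hold.
\begin{enumerate}[(i)]
\item The pair \eqref{E:pair} has at most one solution.
\item If $(a,b)$ is a solution, then it is optimal to move the state to the nearest point of $[a,b]$ at every jump of $N$, and $V$ is given by \eqref{E:value}.
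\item A solution exists if and only if $V'(x)\ge\gamma_u$ for some $x$. In particular, it exists if
\begin{equation}\label{E:suff}
(R_r\pi)'(x)\ge\gamma_u\quad\text{for some }x\in\R_+.
\end{equation}
If there is no solution, then forbidding upward control does not change $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $F=F^*$. As $T_1$ is exponential and independent of $X$, the equation $F=PMF$ says that
\begin{equation}\label{E:step}
F(x)=\E_x\Big[\int_0^{T_1}e^{-rt}\pi(X_t)\,dt+e^{-rT_1}MF(X_{T_1})\Big].
\end{equation}
Let $\zeta$ be admissible. Since $\gamma_u\eta^u-\gamma_d\eta^d\ge c(\eta^u-\eta^d)$, at each signal we have
\begin{equation}\label{E:jump}
F(X^\zeta_{T_i})+\gamma_d\eta^d_{T_i}-\gamma_u\eta^u_{T_i}\le MF(X^\zeta_{T_i-}).
\end{equation}
Consider the variables
\[
Z_i=\int_{(0,T_i]}e^{-rt}\big(\pi(X^\zeta_t)\,dt+\gamma_d\,d\zeta^d_t-\gamma_u\,d\zeta^u_t\big)+e^{-rT_i}F(X^\zeta_{T_i}),\qquad i\ge0.
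\]
They have an integrable lower bound. Between signals $X^\zeta$ evolves as $X$, so the strong Markov property, \eqref{E:step} and \eqref{E:jump} give $\E_x[Z_{i+1}\mid\mathcal F_{T_i}]\le Z_i$. Hence $\E_xZ_i\le F(x)$. The expectation of the integral in $Z_i$ tends to $J(x,\zeta)$, by monotone convergence for each of its three terms. Also $F$ is bounded below and $\E e^{-rT_i}=(\lambda/q)^i\to0$. Therefore $J(x,\zeta)\le F(x)$.

Suppose that $(a,b)$ solves \eqref{E:pair}. The band policy $\eta^d_t=(X^\zeta_{t-}-b)^+$, $\eta^u_t=(a-X^\zeta_{t-})^+$ is admissible, since $\eta^u\le a$. By Lemma \ref{L:pair} and Proposition \ref{P:unique} it gives equality in \eqref{E:jump}, so $\E_xZ_i=F(x)$. For $i\ge1$ we have $X^\zeta_{T_i}\in[a,b]$, where $F$ is bounded. Thus $J(x,\zeta)=F(x)$.

Suppose that there is no solution, and let $\varepsilon>0$. By \eqref{E:onesided}, the move from $x$ to $x\wedge b'$ gives equality in \eqref{E:jump} up to an error of at most $\varepsilon$. Here $b'=b$ if $b>0$, and $b'>0$ is small if $b=0$. As $F$ is bounded on $(0,b']$, the same argument gives $J(x,\zeta)\ge F(x)-\varepsilon\sum_{i\ge1}(\lambda/q)^i$ for this policy, which has $\zeta^u=0$.

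In both cases $V=F$. The remaining claims are those of Lemma \ref{L:pair} and Propositions \ref{P:unique} and \ref{P:exist}.
\end{proof}

\section{Note on the lower boundary}

In \cite[Proposition 2]{Saarinen}, existence is asserted under the hypotheses listed in Remark \ref{R:compare} and the ordering $\tilde x<\hat x$, where $\tilde x$ and $\hat x$ are the zeros of $K_{\theta_u}$ and $L_{\theta_d}$. The argument uses the limit $H(\varphi_r,g_u;0+)>0$, stated by analogy with the upper boundary. However, the condition $\theta_d(\infty)=-\infty$ has no counterpart at the origin. If $\theta_u$ is very flat there, upward control may never pay. A positive slope at the origin, as assumed for the ergodic problem in \cite[Assumption 2.4]{Ferrari2026}, repairs the statement and makes the ordering unnecessary.

\begin{corollary}
In addition to Assumptions \ref{A:poisson} and \ref{A:main}, suppose that $\pi$ is non-decreasing, $\mu'<r$ and $\liminf_{x\to0}\theta_u'(x)>0$. Then \eqref{E:pair} has exactly one solution for every $\lambda>0$.
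\end{corollary}

\begin{proof}
By Remark \ref{R:compare}, $r\,\id-\mu$ is positive and increasing. In particular $\theta_u(0+)$ is finite, and we put $k=\theta_u-\theta_u(0+)$. Lemma \ref{L:inverse} gives $\id=R_r(r\,\id-\mu)$. Hence $(R_rk)'=(R_r\pi)'-\gamma_u$, and by \eqref{E:green} the ratio $x/\psi_r(x)$ is bounded away from zero near the origin. The same is then true of $k/\psi_r$, so $\int_0^1k\varphi_rm'=\infty$ by Lemma \ref{L:inverse}. By \eqref{E:green}, $R_rk(x)>0$ for small $x$.

If \eqref{E:suff} failed, $R_rk$ would be decreasing. As $k(0+)=0$, Lemma \ref{L:max} would give $R_rk(0+)\le0$, a contradiction. Theorem \ref{T:main} now applies.
\end{proof}

\section{Illustration: geometric Brownian motion}\label{S:gbm}

We first take the example of \cite{Saarinen}. Let $\mu(x)=\mu_0x$ with $\mu_0<r$, let $\sigma(x)=\sigma_0x$, and let $\pi(x)=x^\nu$ with $0<\nu<1$. Assumption \ref{A:main} holds whenever $0<\gamma_d<\gamma_u$, and
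\[
R_r\pi(x)=\frac{x^\nu}{r-\nu\mu_0+\frac12\sigma_0^2\nu(1-\nu)}.
\]
The derivative is unbounded near the origin, so \eqref{E:suff} holds. Thus the thresholds exist and the band policy is optimal for all these parameters. By scaling, the ratios $\tilde x/x_u^*>1$ and $\hat x/x_d^*<1$ do not depend on $\gamma_u$ or $\gamma_d$. So $\tilde x>\hat x$ when $\gamma_u/\gamma_d$ is close to one, and the ordering $\tilde x<\hat x$ is not necessary.

The next example shows that it is not sufficient. Take
\[
\A=x^2\frac{d^2}{dx^2},\qquad r=2,\qquad\lambda=4,\qquad\gamma_u=2,\qquad\gamma_d=1+\varepsilon,\qquad 0<\varepsilon<\tfrac12.
\]
Let $F(x)=1+x+\arctan x$ and $v(x)=1/(1+x^2)$. Then $F'=1+v<\gamma_u$, so that $MF(x)-F(x)=\int_0^x(\varepsilon-v)^+$ and $MF\in\G$. Define
\[
\pi=(r-\A)F-\lambda(MF-F).
\]
With $p(v)=10v^2-8v^3-4(\varepsilon-v)^+$, a direct calculation gives
\[
\pi(0+)=\theta_n(0+)=2,\qquad \pi'=p(v)+2,\qquad\theta_u'=p(v)-2,\qquad\theta_d'=p(v)-2\varepsilon.
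\]
The function $p$ increases on $[0,5/6]$ from $p(0)=-4\varepsilon$, and then decreases to $p(1)=2$. So $\pi$ is positive and increasing. Each $\theta_n'$ changes sign exactly once on $\R_+$, from positive to negative, and has a negative limit at infinity. The functions $\theta_n$ grow linearly and $\E_xX_t=x$. Thus all the hypotheses listed in Remark \ref{R:compare} hold. Lemma \ref{L:inverse} gives $F=PMF$, so $V=F$ and $V'<\gamma_u$ everywhere. By Theorem \ref{T:main}, the pair \eqref{E:pair} has no solution.

On the other hand, $S'=1$, $\psi_q(x)=x^3$ and $\varphi_q(x)=x^{-2}$, and integration by parts gives
\[
K_{\theta_u}(x)=3\int_0^x\big(2-p(v(y))\big)y^2\,dy,\qquad L_{\theta_d}(x)=2\int_x^\infty\big(p(v(y))-2\varepsilon\big)y^{-3}\,dy.
\]
For $\varepsilon=0$ both are positive at some large point $x_0$. By continuity they remain positive there for small $\varepsilon>0$. For such $\varepsilon$, the function $K_{\theta_u}$ first decreases from zero and then increases, while $L_{\theta_d}$ first decreases and then increases to zero. Each therefore has exactly one zero, and $\tilde x<x_0<\hat x$.

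\end{document}
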